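# Spectral coderivatives of determinantal varieties and the regularity threshold of low-rank bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known optimality conditions for bilevel programs with a rank-constrained lower level are of Fritz John type. They carry information only where the lower-level stationarity system is metrically regular. We ask how many upper-level variables this requires. For $m\times n$ matrices of rank at most $r$, with $7r^2\le\min\{m,n\}$, and a lower-level solution of rank $s<r$, the answer is $\Theta((r-s)\max\{m,n\})$. The lower bound holds for every lower-level objective, including strongly convex ones. We also identify the leading constant for large elongated matrices. The analysis rests on a quantifier-free formula for the coderivative of the normal cone mapping of the determinantal variety. Apart from linear equations and two rank bounds, a pair of matrices is normal to the graph exactly when a compressed product of the two has all its nonzero eigenvalues of even multiplicity. In particular, the Mordukhovich normal cone to the graph is a real algebraic set, and membership can be decided in polynomial time.

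**Keywords.** Determinantal variety · coderivative · metric regularity · bilevel programming · Borsuk–Ulam theorem

## 1 Introduction

Let $k:=\min\{m,n\}$ and $0\le r\le k$. Rank-constrained problems are posed on the determinantal variety
$$\mathcal M_{\le r}:=\{X\in\mathbb R^{m\times n}\mid \operatorname{rank}X\le r\}.$$
Its Mordukhovich normal cone mapping $\mathrm N_{\mathcal M_{\le r}}$ has the graph [Luk13; HLU19]
$$\mathcal G=\mathcal G^{m,n}_r:=\{(X,Y)\mid X^\top Y=0,\ XY^\top=0,\ \operatorname{rank}X\le r,\ \operatorname{rank}Y\le k-r\}.$$
The geometry of $\mathcal G$ matters for the following problem, introduced by Yang, Gao and Yuan [YGY25].

**Low-rank bilevel programs.** A leader chooses $x\in\mathbb R^q$, and a follower minimizes a $C^2$ function $F(x,\cdot)$ over $\mathcal M_{\le r}$. Requiring only stationarity of the follower gives
$$\min_{x,X}\ \mathcal L(x,X)\quad\text{s.t.}\quad G(x)\le0,\quad 0\in\nabla_XF(x,X)+\mathrm N_{\mathcal M_{\le r}}(X).\tag{1.1}$$
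Put $Y=-\nabla_XF(x,X)$. By [YGY25, Proposition 17], a local solution admits $(\mu,\lambda,\omega)\ne0$ with $\lambda\ge0$, $\langle\lambda,G(x)\rangle=0$, and
$$\mu\nabla_x\mathcal L+\nabla G\,\lambda=\nabla^2_{xX}F[\omega],\qquad\big(\nabla^2_{XX}F[\omega]-\mu\nabla_X\mathcal L,\ \omega\big)\in\mathrm N_{\mathcal G}(X,Y).\tag{1.2}$$

If (1.2) has a nonzero solution with $\mu=0$ and $\lambda=0$, then it holds for every objective $\mathcal L$ and says nothing. This happens exactly when the stationarity system in (1.1) is not metrically regular. The rank bound $r$ is often an overestimate in practice, so rank-deficient lower-level solutions are of particular interest. We therefore ask:

> *How many upper-level variables are needed before the stationarity system can be metrically regular at a rank-deficient point?*

### 1.1 Related work and main challenges

**Coderivatives of normal cone mappings.** Ding, Sun and Ye [DSY14] and Wu, Zhang and Zhang [WZZ14] computed the coderivative for the positive semidefinite cone, and Liu and Pan [LP16] treated the nuclear norm. The closest result to ours is the description of $\mathrm N_{\mathcal G}$ in [YGY25, Theorem 8]. These formulas are parameterizations: they quantify over index partitions, orthonormal frames, and limits of matrices of divided differences. They generate normal vectors, but do not directly decide whether a given vector is normal. For instance, the recent semidefinite complementarity method of [HPD26] certifies normality by testing selected branches of the formula.

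**Regularity of stationarity systems.** Over a closed convex set, a positive definite Hessian makes the stationarity system strongly regular [Rob80], so no upper-level variable is needed. The Aubin property has been characterized for nonlinear semidefinite programs [CCSZ24] and for generalized equations over $C^2$-cone reducible convex sets [MS25]. These results do not cover the singular points of $\mathcal M_{\le r}$.

In summary, there are two obstacles. We need a usable membership test for $\mathrm N_{\mathcal G}(X,Y)$. We must then decide which linear subspaces meet this nonconvex cone, and over the reals a dimension count cannot guarantee an intersection.

### 1.2 Contributions

For $(X,Y)\in\mathcal G$, write $s=\operatorname{rank}X$, $t=\operatorname{rank}Y$, and
$$a:=k-s-t,\qquad b:=\max\{m,n\}-s-t,\qquad\rho:=\min\{r-s,\ k-r-t\}.\tag{1.3}$$
Thus $2\rho\le a\le b$, and $\rho=0$ exactly when one of the two rank bounds defining $\mathcal G$ is attained.

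**I. A spectral formula for the coderivative.** Theorem 1 describes $\mathrm N_{\mathcal G}(X,Y)$ by two linear matrix equations, two rank bounds, and the requirement that one polynomial be a perfect square. The reason is that $\mathcal G$ is invariant under $\mathrm{GL}(m)\times\mathrm{GL}(n)$, a symmetry that singular value decompositions hide. Consequently, a multiplier in (1.2) can be verified in polynomial time, although deciding whether one exists with $\mu=1$ is NP-hard (Corollary 1).

**II. The regularity threshold.** Let $q^*$ be the least number of upper-level variables for which some stationarity system is metrically regular at $(X,Y)$. Theorem 2 gives the bounds in Table 1. To our knowledge, $q^*$ has not been studied before.

*Table 1. The threshold $q^*$. The constant $N_\rho$ depends only on $\rho$.*

| Regime | Lower bound | Upper bound |
|---|---|---|
| $\rho=0$ | $0$ | $0$ |
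| $\rho=1,\ a=2$ | $b$ | $b$ |
| $\rho\ge1$ | $b$ | $2\rho(a+b-2\rho)$ |
| $a\ge6\rho^2$ | $\rho b/2$ | $4\rho b$ |
| $a\ge N_\rho$ | $2\rho(b-N_\rho)$ | $2\rho(b+a)$ |

### 1.3 Organization

Section 2 collects the preliminaries. Section 3 derives the spectral formula, and section 4 applies it to the threshold. Section 5 concludes. The appendices contain a perturbation lemma and the topological arguments.

## 2 Notation and preliminaries

### 2.1 Notation

The Stiefel manifold of orthonormal $j$-frames in $\mathbb R^a$ is $\mathrm{St}(a,j)$, and the Grassmann manifold of $j$-dimensional subspaces is $\mathrm{Gr}(a,j)$. Blocks in $\operatorname{Diag}(\cdot)$ may be rectangular or empty.

For a real square matrix $M$, let $\chi_M(\tau):=\det(I-\tau M)$, so that $\chi_{AB}=\chi_{BA}$. We call $M$ *even* if every nonzero complex eigenvalue has even algebraic multiplicity. Equivalently, $\chi_M=p^2$ for a real polynomial $p$ with $p(0)=1$. Comparing coefficients recursively expresses those of $p$ as polynomials in $M$. Hence the even matrices of a given order form a real algebraic set, which is closed.

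Given $(X,Y)\in\mathcal G$, let the columns of $U_0$ and $V_0$ be orthonormal bases of $\ker X^\top\cap\ker Y^\top$ and $\ker X\cap\ker Y$, respectively. The *core* of $\omega\in\mathbb R^{m\times n}$ is $\omega_0:=U_0^\top\omega V_0$. It has size $a\times b$ or $b\times a$.

### 2.2 Background in variational analysis

The Fréchet normal cone $\hat{\mathrm N}$ is the polar of the tangent cone, and the Mordukhovich normal cone $\mathrm N$ is its outer limit. Both obey the usual rules for changes of coordinates and Cartesian products [RW09, 6.7 and 6.41]. For a closed cone $\mathcal C$, scaling gives
$$\mathrm N_{\mathcal C}(0)=\operatorname{cl}\bigcup_{z\in\mathcal C}\hat{\mathrm N}_{\mathcal C}(z).\tag{2.1}$$
The coderivative of $\mathrm N_{\mathcal M_{\le r}}$ at $(X,Y)$ maps $w$ to $\{\upsilon\mid(\upsilon,-w)\in\mathrm N_{\mathcal G}(X,Y)\}$.

Let $\Phi:\mathbb R^q\times\mathbb R^{m\times n}\to\mathbb R^{m\times n}$ be $C^1$, with $\Phi(x,X)=-Y$. We call $\Phi$ *regular at $(x,X)$* if the mapping $(x',X')\mapsto\Phi(x',X')+\mathrm N_{\mathcal M_{\le r}}(X')$ is metrically regular at $(x,X)$ for $0$. By the Mordukhovich criterion and the sum rule [RW09, 9.43 and 10.43], this is equivalent to
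$$\mathrm D_x\Phi^*[\omega]=0\ \text{ and }\ (\mathrm D_X\Phi^*[\omega],\omega)\in\mathrm N_{\mathcal G}(X,Y)\quad\Longrightarrow\quad\omega=0.\tag{2.2}$$
For $\Phi=\nabla_XF$, the premise of (2.2) is (1.2) with $\mu=0$ and $\lambda=0$.

### 2.3 Background in topology

Let $e(\xi)$ denote the top Stiefel–Whitney class of a real vector bundle $\xi$. We use the following standard facts [MS74].

- The class $e$ is multiplicative under direct sums, and it vanishes if $\xi$ has a nowhere-zero section.
- If $\xi$ has rank $d$ and $\ell$ is a line bundle, then $e(\xi\otimes\ell)=\sum_iw_i(\xi)\,e(\ell)^{d-i}$.
- The tautological bundle $\gamma$ on $\mathrm{Gr}(a,j)$ satisfies $e(\gamma)^{a-j}\ne0$.
- A bundle whose rank exceeds the dimension of its base manifold has a nowhere-zero section.

The last row of Table 1 also uses the Borsuk–Ulam theorem for $p$-groups, a consequence of the Segal conjecture; see [Bar92], and [DK11] for this formulation.

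**Fact 1.** *Let $\Gamma$ be a finite $p$-group acting linearly on a finite-dimensional real space $W$. There is an integer $c$ such that every continuous equivariant map from a $c$-connected free $\Gamma$-space to $W$ takes a value fixed by $\Gamma$.*

## 3 Spectral geometry of the graph

### 3.1 Reduction to the origin

A pair $(P,Q)\in\mathrm{GL}(m)\times\mathrm{GL}(n)$ acts on points of $\mathcal G$, and correspondingly on normal vectors, by
$$(X,Y)\mapsto(PXQ^\top,P^{-\top}YQ^{-1}),\qquad(\upsilon,\omega)\mapsto(P^{-\top}\upsilon Q^{-1},P\omega Q^\top).\tag{3.1}$$
For the linear maps $\omega:\mathbb R^n\to\mathbb R^m$ and $\upsilon^\top:\mathbb R^m\to\mathbb R^n$, this is a change of bases, known as contragredient equivalence [HM95]. We first cut $\mathcal G$ by a slice transversal to an orbit, a standard device; compare [Arn71].

**Lemma 1.** *Let $(X,Y)\in\mathcal G$ and $\mathcal G_0:=\mathcal G_{r-s}^{m-s-t,\,n-s-t}$. Then $(\upsilon,\omega)\in\mathrm N_{\mathcal G}(X,Y)$ if and only if*
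$$X^\top\upsilon=\omega^\top Y,\qquad X\upsilon^\top=\omega Y^\top,\tag{3.2}$$
*and $(\upsilon_0,\omega_0)\in\mathrm N_{\mathcal G_0}(0,0)$. The same holds with $\hat{\mathrm N}$ in place of $\mathrm N$. Equations (3.2) define a subspace of codimension $mn-ab$.*

*Proof.* Take compact SVDs $X=U\Sigma V^\top$ and $Y=U_Y\Sigma_YV_Y^\top$. Apply (3.1) with
$$P=\operatorname{Diag}(\Sigma^{-1},I,\Sigma_Y)[U\ U_0\ U_Y]^\top,\qquad Q=[V\ V_0\ V_Y]^\top.$$
This preserves (3.2) and turns the cores into the middle blocks. We may therefore assume
$$X=\operatorname{Diag}(I_s,0,0),\qquad Y=\operatorname{Diag}(0,0,I_t).\tag{3.3}$$

The tangent space $\mathcal T$ to the orbit is the image of
$$\Lambda(\dot P,\dot Q)=(\dot PX+X\dot Q^\top,\ -\dot P^\top Y-Y\dot Q).$$
It consists of the pairs $(\eta,\xi)$ such that $\eta$ is supported on the first block row and column, $\xi$ is supported on the third, $\xi_{13}=-\eta_{31}^\top$, and $\xi_{31}=-\eta_{13}^\top$. Thus $\dim\mathcal T=mn-ab$. Both (3.2) and the condition $(\upsilon,\omega)\perp\mathcal T$ say that
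$$\omega=\begin{bmatrix}*&*&C_1\\ *&\omega_0&0\\ C_2&0&0\end{bmatrix},\qquad\upsilon^\top=\begin{bmatrix}0&0&C_1\\0&\upsilon_0^\top&*\\ C_2&*&*\end{bmatrix}\tag{3.4}$$
for some $C_1,C_2$.

Let $\mathcal W$ consist of the pairs $(\eta,\xi)$ in which the first block row and column of $\eta$ vanish, as do $\xi_{23},\xi_{32},\xi_{33}$. This is a complement of $\mathcal T$. Choose a subspace $\mathcal H$ that $\Lambda$ maps isomorphically onto $\mathcal T$, and define on $\mathcal H\times\mathcal W$
$$\Psi\big((\dot P,\dot Q),w\big):=(e^{\dot P},e^{\dot Q})\cdot\big((X,Y)+w\big).$$
Its differential at zero is $(\theta,w)\mapsto\Lambda\theta+w$, so $\Psi$ is a local diffeomorphism. By invariance, its value lies in $\mathcal G$ exactly when $(X',Y'):=(X,Y)+w$ does.

Write $w=(\eta,\xi)$. Since $X'=\operatorname{Diag}(I_s,*)$, the equations $X'^\top Y'=0$ and $X'Y'^\top=0$ force $Y'=\operatorname{Diag}(0,\xi_{22},I_t)$. They then force $X'=\operatorname{Diag}(I_s,\eta_{22},0)$. Such a pair lies in $\mathcal G$ exactly when $(\eta_{22},\xi_{22})\in\mathcal G_0$.

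Hence $\Psi^{-1}(\mathcal G)=\mathcal H\times\mathcal G_0$, with $\mathcal G_0$ placed in the middle blocks. By the change-of-coordinates and product rules, a pair is normal at $(X,Y)$ exactly when it annihilates $\mathcal T$ and its middle blocks are normal to $\mathcal G_0$ at the origin. ∎

### 3.2 Mordukhovich normal cone to the graph

The next lemma removes zero eigenvalues from a product without moving the others.

**Lemma 2.** *Let $d\le n$, $A\in\mathbb R^{d\times n}$ and $B\in\mathbb R^{n\times d}$. There are pairs $(A_\varepsilon,B_\varepsilon)\to(A,B)$, as $\varepsilon\downarrow0$, such that the eigenvalues of $A_\varepsilon B_\varepsilon$ are those of $AB$ with every zero replaced by $\varepsilon$.*

*Proof.* See Appendix A. ∎

**Theorem 1 (Spectral formula).** *Let $(X,Y)\in\mathcal G$, with $s=\operatorname{rank}X$ and $t=\operatorname{rank}Y$. Then $(\upsilon,\omega)\in\mathrm N_{\mathcal G}(X,Y)$ if and only if*

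1. $X^\top\upsilon=\omega^\top Y$ *and* $X\upsilon^\top=\omega Y^\top$;
2. $\operatorname{rank}\omega_0\le2(r-s)$ *and* $\operatorname{rank}\upsilon_0\le2(k-r-t)$;
3. *every nonzero eigenvalue of $\omega_0\upsilon_0^\top$ has even algebraic multiplicity.*

*Proof.* By Lemma 1, it suffices to show, for all $m,n,r$, that $\mathrm N_{\mathcal G}(0,0)$ equals
$$\mathcal K:=\{(\upsilon,\omega)\mid\operatorname{rank}\omega\le2r,\ \operatorname{rank}\upsilon\le2(k-r),\ \omega\upsilon^\top\text{ is even}\}.$$
Both sets are closed and invariant under (3.1).

**(Necessity)** By (2.1), we need only consider a Fréchet normal $(\upsilon,\omega)$ at a point of the form (3.3). It has the shape (3.4), and its core is polar to $\mathcal G_0$.

If $s<r$, then $\mathcal G_0$ contains $(Z,0)$ for every rank-one $Z$, so $\upsilon_0=0$. Likewise, $t<k-r$ implies $\omega_0=0$. If neither inequality holds, then $a=0$ and the cores are empty. In all cases, $\omega\upsilon^\top$ is block upper triangular with diagonal blocks $C_1C_2$, $0$ and $C_2C_1$. Therefore $\chi_{\omega\upsilon^\top}=\chi_{C_1C_2}^2$.

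Next, (3.4) gives $\operatorname{rank}\omega\le2s+\operatorname{rank}\omega_0$. If $\omega_0\ne0$, then $t=k-r$, and so $\operatorname{rank}\omega_0\le a=r-s$. Thus $\operatorname{rank}\omega\le2r$. The bound on $\upsilon$ is symmetric.

**(Sufficiency)** The claim is unchanged by transposition, and by the exchange $(X,\upsilon,r)\leftrightarrow(Y,\omega,k-r)$. We may thus assume $d:=2r\le m\le n$.

Let $(\upsilon,\omega)\in\mathcal K$, $A=\omega$ and $B=\upsilon^\top$. After a change of basis in $\mathbb R^m$,
$$A=\begin{bmatrix}A_1\\0\end{bmatrix},\qquad B=[B_1\ B_2],\qquad A_1\in\mathbb R^{d\times n},\quad B_1\in\mathbb R^{n\times d}.$$
The matrix $M=A_1B_1$ is even and has even order, so its zero eigenvalue also has even multiplicity. Since $\mathrm N_{\mathcal G}(0,0)$ is closed, Lemma 2 lets us assume that $M$ is invertible, with characteristic polynomial $p^2$ and $\deg p=r$.

We may also assume that $M$ is cyclic, that is, its minimal polynomial is $p^2$. Indeed, linking the real Jordan blocks of each eigenvalue by small superdiagonal entries gives a nearby cyclic $M'$ with the same characteristic polynomial. For a conjugate pair, the link is a small multiple of $I_2$. We then replace $B_1$ by $B_1M^{-1}M'$.

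Because $M$ is invertible,
$$\mathbb R^m=\operatorname{im}A\oplus\ker(AB),\qquad\mathbb R^n=B(\operatorname{im}A)\oplus\ker A.$$
In adapted bases, $A=\operatorname{Diag}(I_d,0)$ and $B=\operatorname{Diag}(M,B')$.

The matrix $K:=p(M)$ commutes with $M$ and satisfies $K^2=0$. It has rank $r$ because $M$ is cyclic. Take any $Z\in\mathbb R^{(n-d)\times(m-d)}$ of rank $m-d$, and set
$$X:=\operatorname{Diag}(K,0),\qquad Y^\top:=\operatorname{Diag}(KM,Z).$$
Then $XY^\top=0$, $Y^\top X=0$, $\operatorname{rank}X=r$ and $\operatorname{rank}Y=m-r$. So $(X,Y)\in\mathcal G$, and cores at this point are empty. Moreover, $XB=AY^\top$ and $BX=Y^\top A$, which is (3.2). Lemma 1 gives $(\upsilon,\omega)\in\hat{\mathrm N}_{\mathcal G}(X,Y)$, and (2.1) completes the proof. ∎

*Remark 1.* For $m=n=2$ and $r=1$, the cone $\mathrm N_{\mathcal G}(0,0)$ is the hypersurface $\langle\upsilon,\omega\rangle^2=4\det\upsilon\det\omega$. In this case $\mathcal G$ is linearly isomorphic to the cone of rank-one $2\times2\times2$ tensors, and the equation is the vanishing of Cayley's hyperdeterminant [GKZ94].

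*Remark 2.* The proof does not use [YGY25, Theorem 8]. To compare the two statements, the free block $\hat Z$ displayed there in position $(3,3)$ of $\omega$ should be read in position $(2,2)$, as Corollaries 2–3 of that paper require.

### 3.3 Complexity of verifying stationarity

**Corollary 1.** *For rational data, membership in $\mathrm N_{\mathcal G}(X,Y)$ is decidable in polynomial time. In contrast, deciding whether (1.2) has a solution with $\mu=1$ at a given feasible point is NP-hard, already for $r=1$.*

*Proof.* The projectors $U_0U_0^\top$ and $V_0V_0^\top$ are rational and computable by Gaussian elimination. Replacing $\omega_0$ by $U_0\omega_0V_0^\top$, and likewise $\upsilon_0$, does not affect conditions 2 and 3. These then amount to two rank computations and the square-free factorization of a rational polynomial.

For the second claim, omit $G$ and take $F(x,X)=\sum_ix_i\langle C_i,X\rangle$ and $\mathcal L(x,X)=\langle c,x\rangle$. At $(x,X)=(0,0)$, Theorem 1 reduces (1.2) with $\mu=1$ to the equations $\langle C_i,\omega\rangle=c_i$ and the bound $\operatorname{rank}\omega\le2$.

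Given an integer vector $\alpha$, let the equations state that $\omega=\operatorname{Diag}(1,W)$, where $W$ is symmetric with unit diagonal and $W\alpha=0$. The rank bound then means $W=ww^\top$ for a sign vector $w$ with $w^\top\alpha=0$. This is the NP-complete problem PARTITION. ∎

## 4 Regularity of low-rank bilevel programs

### 4.1 Linear families containing an even product

By Theorem 1, the implication (2.2) fails once a certain linear family of matrix pairs contains a nonzero low-rank member with an even product. The next proposition shows that this cannot be avoided in large families.

**Proposition 1.** *For each $j\ge1$ there is an integer $N_j$ with the following property. Let $2j\le a\le b$, let $\mathcal V$ be a finite-dimensional real space with $\dim\mathcal V\ge ab-q$, and let $A:\mathcal V\to\mathbb R^{a\times b}$ and $B:\mathcal V\to\mathbb R^{b\times a}$ be linear. Suppose that one of the following holds:*

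- *(a) $j=1$ and $q<b$;*
- *(b) $a\ge j(j+1)$ and $q<jb-3j^3$;*
- *(c) $a\ge N_j$ and $q<2j(b-N_j)$.*

*Then there is $z\ne0$ such that $\operatorname{rank}A(z)\le2j$ and $A(z)B(z)$ is even.*

*Proof.* See Appendix B. ∎

### 4.2 The regularity threshold

For $(X,Y)\in\mathcal G$, let $q^*$ be the least $q$ for which some $C^1$ map $\Phi$ on $\mathbb R^q\times\mathbb R^{m\times n}$, with $\Phi(0,X)=-Y$, is regular at $(0,X)$.

**Theorem 2 (Regularity threshold).** *With the notation (1.3), the following hold.*

1. $q^*\le2\rho(a+b-2\rho)$.
2. *If $\rho\ge1$, then $q^*\ge b$, with equality when $a=2$.*
3. *If $1\le j\le\rho$ and $j(j+1)\le a$, then $q^*\ge jb-3j^3$.*
4. *If $\rho\ge1$ and $a\ge N_\rho$, then $q^*\ge2\rho(b-N_\rho)$.*

*The upper bounds are realized by $\Phi=\nabla_XF$, with $F$ quadratic and strongly convex in $X$.*

*Proof.* After transposing, we may assume $m\le n$, so that cores have size $a\times b$.

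**(Lower bounds)** Let $\rho\ge1$, and let $\Phi$ be arbitrary. The pairs $(\upsilon,\omega)=(\mathrm D_X\Phi^*[\omega],\omega)$ with $\mathrm D_x\Phi^*[\omega]=0$ form a space of dimension at least $mn-q$. By Lemma 1, those that also satisfy (3.2) form a space $\mathcal V$ of dimension at least $ab-q$.

If $\rho=r-s$, define $(A,B)=(\omega_0,\upsilon_0^\top)$ on $\mathcal V$. Otherwise, define $(A,B)=(\upsilon_0,\omega_0^\top)$. In both cases, condition 2 of Theorem 1 reads $\operatorname{rank}A\le2\rho$ and $\operatorname{rank}B\le2(a-\rho)$. The second bound is automatic, because $2(a-\rho)\ge a$.

If $q$ is smaller than one of the stated lower bounds, Proposition 1 gives a nonzero element of $\mathcal V$ with $\operatorname{rank}A\le2\rho$ and $AB$ even. By Theorem 1, it lies in $\mathrm N_{\mathcal G}(X,Y)$. Its component $\omega$ is nonzero, since $\omega$ determines $\upsilon$ linearly. Thus (2.2) fails.

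**(Upper bounds)** Choose $C_1,\dots,C_q\in\mathbb R^{a\times b}$ and $\kappa>0$, and put
$$F(x,Z):=\frac\kappa2\|Z-X\|_{\mathrm F}^2-\Big\langle Y+\sum_ix_iU_0C_iV_0^\top,\ Z\Big\rangle.$$
The premise of (2.2) becomes $\langle C_i,\omega_0\rangle=0$ for all $i$, together with $(\kappa\omega,\omega)\in\mathrm N_{\mathcal G}(X,Y)$.

Write $\omega$ in the orthonormal bases $[U\ U_0\ U_Y]$ and $[V\ V_0\ V_Y]$ from the proof of Lemma 1. Equations (3.2) annihilate every block except $\omega_0$, $\omega_{13}$ and $\omega_{31}$, and they give
$$\kappa\Sigma\omega_{13}=\omega_{31}^\top\Sigma_Y,\qquad\kappa\Sigma\omega_{31}^\top=\omega_{13}\Sigma_Y.$$
For large $\kappa$, these force $\omega_{13}=0$ and $\omega_{31}=0$. Hence $\omega=U_0\omega_0V_0^\top$. By Theorem 1, $\operatorname{rank}\omega_0\le2\rho$ and $\omega_0\omega_0^\top$ is even. If $\rho=0$, this already gives $\omega=0$ with $q=0$.

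Otherwise, take $q=2\rho(a+b-2\rho)$, the dimension of the cone of $a\times b$ matrices of rank at most $2\rho$. We count dimensions as in low-rank recovery [ENP12]. The tuples $(C_i)$ orthogonal to some unit element of this cone form a semialgebraic set of dimension at most $(q-1)+q(ab-1)<qab$. Any other tuple forces $\omega_0=0$, which proves item 1.

Finally, let $a=2$ and $q=b$, and let the $C_i$ span the matrices supported on the second row. Then $\operatorname{rank}\omega_0\le1$. If $\omega_0\ne0$, then $\omega_0\omega_0^\top$ has a simple nonzero eigenvalue and is not even. So $\omega_0=0$ and $q^*\le b$. ∎

Taking $j=\rho$ gives $\rho b/2\le q^*\le4\rho b$ whenever $a\ge6\rho^2$. For fixed $\rho\ge1$ and $a\ge N_\rho$, items 1 and 4 give
$$q^*=(2+o(1))\,\rho b\qquad\text{as }b/a\to\infty.$$

### 4.3 Consequences for optimality conditions

**Corollary 2.** *Let $r<k$, and let $(x,X)$ be feasible for (1.1), where $X$ is a local minimizer of $F(x,\cdot)$ on $\mathcal M_{\le r}$ of rank $s<r$. Put $b=\max\{m,n\}-s$. Suppose that either*

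- $q<b$, *or*
- $7r^2\le k$ *and* $q<(r-s)b-3(r-s)^3$.

*Then the stationarity system is not metrically regular at $(x,X)$, and (1.2) has a nonzero solution there for every objective $\mathcal L$.*

*Proof.* The Fréchet normal cone to $\mathcal M_{\le r}$ at $X$ is $\{0\}$, because every rank-one direction is feasible. Hence $Y=0$, $t=0$ and $\rho\ge1$. If $7r^2\le k$, then also $\rho=r-s$ and $a\ge6\rho^2$. Apply Theorem 2 and (2.2). ∎

The case $q=0$ shows that the stationary-point map of a rank-constrained problem, under linear perturbations of the objective, never has the Aubin property at a rank-deficient local minimizer when $r<k$.

For a numerical example, take $m=n=4096$, $r=16$, and a lower-level solution of rank $8$. With fewer than $31{,}168$ upper-level variables, condition (1.2) is vacuous for every $F$. With $130{,}560$ variables, regularity can be achieved.

## 5 Conclusions and perspectives

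The coderivative of the normal cone mapping of $\mathcal M_{\le r}$ is governed by the parity of eigenvalue multiplicities. This makes normality checkable in polynomial time, and it turns the constraint qualification for low-rank bilevel programs into a question about linear families of matrix pairs. Several points remain open.

*Sharper thresholds.* Our bounds do not match in order when $\rho\gg\sqrt a$, and the constant $N_\rho$ is not explicit. For fixed $\rho$ and large square matrices, they differ by a factor of two.

*Weaker qualifications.* Theorem 2 concerns metric regularity. It does not exclude weaker conditions such as calmness, which can still provide a multiplier with $\mu=1$. Below the threshold, informative optimality conditions need an argument of that kind or a different relaxation.

## A Proof of Lemma 2

We use induction on $d$. There is nothing to prove if $d=0$ or if $AB$ is invertible. Otherwise, take $u\ne0$ with $ABu=0$.

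If $Bu\ne0$, put $v=Bu$. If $Bu=0$, choose $v\ne0$ with $Av\in\mathbb Ru$, which is possible since $n>d-1$. In both cases, $Av=\alpha u$ and $Bu=\beta v$ with $\alpha\beta=0$. In bases starting with $u$ and $v$,
$$A=\begin{bmatrix}\alpha&*\\0&A'\end{bmatrix},\qquad B=\begin{bmatrix}\beta&*\\0&B'\end{bmatrix}.$$
Choose $(\alpha_\varepsilon,\beta_\varepsilon)\to(\alpha,\beta)$ with $\alpha_\varepsilon\beta_\varepsilon=\varepsilon$, and apply the induction hypothesis to $(A',B')$. ∎

## B Proof of Proposition 1

Fix an inner product on $\mathcal V$. We call $z\ne0$ a *solution* if $\operatorname{rank}A(z)\le2j$ and $M(z):=A(z)B(z)$ is even.

Cases (a) and (c) use the following reduction. For $N\le a$, restrict to those $z$ for which the last $a-N$ rows of $A(z)$ vanish. They form a subspace of dimension at least $Nb-q$. Deleting these rows and the corresponding columns of $B(z)$ preserves $\chi_{M(z)}$. So we may replace $a$ by $N$.

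### B.1 Case (a): rotating an eigenline

The argument is in the spirit of eigenvalue crossing theorems such as [FRS84]. Reduce to $a=2$, so that $\dim\mathcal V>b\ge2$. Suppose that there is no solution. Then $M(z)$ has two distinct eigenvalues for every $z\ne0$.

The system $(1,\tau)A(z)=0$ has $b$ equations and more than $b$ unknowns over $\mathbb R(\tau)$. It therefore has a nonzero polynomial solution whose entries have no common factor. Homogenizing it and normalizing, we obtain a continuous curve $\varphi\mapsto z_\varphi$, $\varphi\in\mathbb R$, on the unit sphere $S\subset\mathcal V$ with
$$(\cos\varphi,\sin\varphi)\,M(z_\varphi)=0.$$

In particular, $M(z_\varphi)$ has real eigenvalues. The discriminant of $M(z)$ does not vanish on the connected set $S$, so it is positive throughout. The two left eigenlines of $M(z)$, ordered by eigenvalue, thus depend continuously on $z\in S$. Since $S$ is simply connected, they have continuous angle functions $\theta_1,\theta_2:S\to\mathbb R$. These are bounded because $S$ is compact.

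The closed sets $\{\varphi\mid\varphi-\theta_i(z_\varphi)\in\pi\mathbb Z\}$, $i=1,2$, are disjoint and cover $\mathbb R$. One of them is therefore all of $\mathbb R$. For that index, $\varphi-\theta_i(z_\varphi)$ is constant, which contradicts the boundedness of $\theta_i$. ∎

### B.2 Case (b): combining two elements with the same spectrum

We look for two elements with $\operatorname{rank}A\le j$ that have the same spectrum and whose sum has a block triangular product. The covering argument in Step 3 is the one behind the topological central point theorem [Kar12].

Let $D:=\dim\mathcal V>(a-j)b+3j^3$, and suppose that there is no solution. On $\mathcal B:=\mathrm{Gr}(a,j)\times\mathbb P(\mathcal V)$, let $\gamma$ and $\ell$ be the two tautological bundles, identified with their duals. With $h:=e(\ell)$,
$$H^*(\mathcal B;\mathbb F_2)=H^*(\mathrm{Gr}(a,j);\mathbb F_2)[h]/(h^D).$$
The compact set
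$$\mathcal Z:=\{(E,[z])\in\mathcal B\mid\operatorname{im}A(z)\subseteq E\}$$
is the zero set of a section $\sigma_0$ of $\xi_0:=(\gamma^\perp)^{\oplus b}\otimes\ell$, obtained by projecting the columns of $A(z)$ onto $E^\perp$.

**Step 1: the spectral map.** On $\mathcal Z$, we have
$$\chi_{M(z)}(\tau)=1+c_1(z)\tau+\dots+c_j(z)\tau^j,$$
where $c_i$ is homogeneous of degree $2i$. The vector $c(z)$ is nonzero, since otherwise $z$ would be a solution. So $[z]$ has a representative with $\|c(z)\|=1$, unique up to sign, which we call normalized. Evaluating $c$ at this representative defines a continuous map $f:\mathcal Z\to S^{j-1}$.

**Step 2: a section without zeros on a fiber.** Fix $y\in f(\mathcal Z)$ and $(E_1,[z_1])\in f^{-1}(y)$, with $z_1$ normalized. Write $A_1=A(z_1)$ and $B_1=B(z_1)$, and let $U_1$ be an orthonormal basis of $E_1$. For $(E,[z])\in\mathcal B$ and an orthonormal basis $U$ of $E$, consider the four $j\times j$ matrices
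$$U_1^\top A_1B_1U,\qquad U_1^\top A_1B(z)U,\qquad U_1^\top A_1B(z)U_1,\qquad U^\top A(z)B_1U.$$
They define a section $\sigma_y$ of the bundle
$$\xi_1:=\gamma^{\oplus j}\oplus\Big(\big(\gamma^{\oplus j}\oplus\mathbb R^{j^2}\oplus(\gamma\otimes\gamma)\big)\otimes\ell\Big).$$
The bundle $\xi_1$ does not depend on $y$.

Suppose that $\sigma_y$ vanishes at some $(E_2,[z_2])\in f^{-1}(y)$. Take $z_2$ normalized, define $A_2,B_2,U_2$ as above, and let $z=z_1+z_2$. Then
$$A(z)=[U_1\ U_2]\begin{bmatrix}U_1^\top A_1\\U_2^\top A_2\end{bmatrix}$$
has rank at most $2j$. Moreover, $M(z)$ has the same polynomial $\chi$ as
$$\begin{bmatrix}U_1^\top A_1\\U_2^\top A_2\end{bmatrix}(B_1+B_2)[U_1\ U_2]=\begin{bmatrix}U_1^\top A_1B_1U_1&0\\ *&U_2^\top A_2B_2U_2\end{bmatrix}.$$
Hence $\chi_{M(z)}=(1+y_1\tau+\dots+y_j\tau^j)^2$. This polynomial is not constant, so $z\ne0$, and $z$ is a solution. That contradicts our assumption.

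Thus $\sigma_y$ has no zero on $f^{-1}(y)$. By compactness, it has no zero on $f^{-1}(O_y)$ for some open neighborhood $O_y$ of $y$.

**Step 3: patching.** Take the barycentric subdivision of a fine triangulation of $S^{j-1}$, so that every open vertex star meeting $f(\mathcal Z)$ lies in some $O_y$. For such a vertex $v$, denote this point $y$ by $y(v)$, and let $\beta_v$ be its barycentric coordinate function.

Color each vertex by the dimension of the simplex of which it is the barycenter. There are $j$ colors, and open stars of the same color are disjoint. Therefore the $j$ sections
$$\sum_{v\text{ of color }i}(\beta_v\circ f)\,\sigma_{y(v)},\qquad i=0,\dots,j-1,$$
have no common zero on $\mathcal Z$. Extend them continuously to $\mathcal B$. Together with $\sigma_0$, they form a nowhere-zero section of $\xi_0\oplus\xi_1^{\oplus j}$. Hence $e(\xi_0)e(\xi_1)^j=0$.

On the other hand, the rules of section 2.3 give
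$$e(\xi_0)e(\xi_1)^j=e(\gamma)^{j^2}\Big(h^{(a-j)b+3j^3}+\text{terms of lower degree in }h\Big).$$
This class is nonzero, because $j^2\le a-j$ and $(a-j)b+3j^3<D$. The contradiction proves case (b). ∎

### B.3 Case (c): an equivariant map on the Stiefel manifold

We borrow from [DK11] the idea of applying Fact 1 to a $2$-group acting on frames. Let $\Gamma\subset\mathrm O(2j)$ consist of the block diagonal matrices whose $j$ blocks are $2\times2$ signed permutation matrices. This group has order $8^j$ and acts on $\mathbb R^{2j\times2j}$ by conjugation. Its fixed matrices are $\operatorname{Diag}(\lambda_1I_2,\dots,\lambda_jI_2)$, and all of them are even.

The group $\Gamma$ acts freely on $\mathrm{St}(N,2j)$ by $U\mapsto Ug^{-1}$, and this manifold is $(N-2j-1)$-connected. By Fact 1, there is $N=N_j>2j$ such that every continuous equivariant map $\mathrm{St}(N,2j)\to\mathbb R^{2j\times2j}$ takes an even value.

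Reduce to $a=N$. Then
$$\delta:=\dim\mathcal V-(N-2j)b\ \ge\ 2jb-q\ >\ 2jN\ >\ \dim\mathrm{Gr}(N,2j).$$
For $E\in\mathrm{Gr}(N,2j)$, let $A_E:\mathcal V\to(E^\perp)^b$ be the map $A$ followed by the projection of its columns onto $E^\perp$.

For fixed $E$, the maps $A$ for which $A_E$ is not surjective form an algebraic set of codimension $\delta+1$. Since $\delta>\dim\mathrm{Gr}(N,2j)$, the maps $A$ for which every $A_E$ is surjective are dense. The existence of a unit solution is a closed condition on $A$, so we may assume that every $A_E$ is surjective.

The kernels of the maps $A_E$ then form a vector bundle of rank $\delta$ over $\mathrm{Gr}(N,2j)$. It has a nowhere-zero continuous section $E\mapsto z(E)$. The map
$$U\longmapsto U^\top M\big(z(\operatorname{im}U)\big)\,U$$
is equivariant, so it takes an even value at some $U$. For $z=z(\operatorname{im}U)$, we have $A(z)=UU^\top A(z)$. Thus $\operatorname{rank}A(z)\le2j$ and $\chi_{M(z)}=\chi_{U^\top M(z)U}$, so $z$ is a solution. ∎

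## References

[Arn71] V. I. Arnold. On matrices depending on parameters. *Russian Math. Surveys* 26 (1971).

[Bar92] T. Bartsch. On the existence of Borsuk–Ulam theorems. *Topology* 31 (1992).

[CCSZ24] L. Chen, R. Chen, D. Sun, L. Zhang. Characterizations of the Aubin property of the solution mapping for nonlinear semidefinite programming. arXiv:2408.08232.

[DK11] V. L. Dol'nikov, R. N. Karasev. Dvoretzky type theorems for multivariate polynomials and sections of convex bodies. *Geom. Funct. Anal.* 21 (2011).

[DSY14] C. Ding, D. Sun, J. J. Ye. First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints. *Math. Program.* 147 (2014).

[ENP12] Y. C. Eldar, D. Needell, Y. Plan. Uniqueness conditions for low-rank matrix recovery. *Appl. Comput. Harmon. Anal.* 33 (2012).

[FRS84] S. Friedland, J. W. Robbin, J. H. Sylvester. On the crossing rule. *Comm. Pure Appl. Math.* 37 (1984).

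[GKZ94] I. M. Gelfand, M. M. Kapranov, A. V. Zelevinsky. *Discriminants, Resultants, and Multidimensional Determinants.* Birkhäuser, 1994.

[HLU19] S. Hosseini, D. R. Luke, A. Uschmajew. Tangent and normal cones for low-rank matrices. In *Nonsmooth Optimization and Its Applications.* Birkhäuser, 2019.

[HM95] R. A. Horn, D. I. Merino. Contragredient equivalence: a canonical form and some applications. *Linear Algebra Appl.* 214 (1995).

[HPD26] W. Hou, Y. Peng, C. Ding. An inexact augmented Lagrangian method for semidefinite complementarity optimization with applications. arXiv:2611.14885.

[Kar12] R. N. Karasev. A topological central point theorem. *Topology Appl.* 159 (2012).

[LP16] Y. Liu, S. Pan. Regular and limiting normal cones for the subdifferential mapping graph of nuclear norm. arXiv:1607.04826.

[Luk13] D. R. Luke. Prox-regularity of rank constraint sets and implications for algorithms. *J. Math. Imaging Vision* 47 (2013).

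[MS25] J. Ma, D. Sun. The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194.

[MS74] J. W. Milnor, J. D. Stasheff. *Characteristic Classes.* Princeton University Press, 1974.

[Rob80] S. M. Robinson. Strongly regular generalized equations. *Math. Oper. Res.* 5 (1980).

[RW09] R. T. Rockafellar, R. J.-B. Wets. *Variational Analysis.* Springer, 2009.

[WZZ14] J. Wu, L. Zhang, Y. Zhang. Mathematical programs with semidefinite cone complementarity constraints: constraint qualifications and optimality conditions. *Set-Valued Var. Anal.* 22 (2014).

[YGY25] Y. Yang, B. Gao, Y.-x. Yuan. Variational analysis of determinantal varieties. arXiv:2511.22613.
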